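# Classification in Equilibrium: A Short Proof That Few Cuts Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penn and Patty study a designer who commits to a classification rule before the person being classified chooses how to behave. Their structure theorem says that a threshold rule is optimal when there are two behaviors, and that two cuts suffice when cheating is added as a third. This article gives a one-page proof for any number $N$ of behaviors, using one differentiation under an integral and the intermediate value theorem. Without a quota, some optimal rule has at most $N-1$ cuts. Under any quota, some optimal rule has at most $N$. In the two original models, with nonconstant payoffs, the smaller bound holds for every optimal rule when the quota is absent or slack. The original statements also claimed the smaller bound under a binding quota. That claim is false, as the authors have since shown for two behaviors, and I give a counterexample in each model.

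## 1 Introduction

People who know how they will be judged take this into account when deciding what to do. A designer who chooses a classifier is therefore also choosing the population it will face. This feedback is studied in work on statistical discrimination (Coate and Loury, 1993), strategic classification (Hardt et al., 2016), and performative prediction (Perdomo et al., 2020). It makes the designer's payoff a nonlinear function on an infinite-dimensional space of rules, even when her preferences over outcomes are linear.

Penn and Patty (2025) find that the solution is nonetheless simple. Their Theorem 1 states that the optimal rule is a positive or negative threshold. Their Theorem 3 states that it has at most two cuts when individuals can also cheat. The proofs divide the signal line into bins, solve the Karush–Kuhn–Tucker conditions of the binned problem, and pass to a limit using the Banach–Alaoglu theorem.

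Both theorems are stated for an arbitrary quota on rewards, and **in that generality they are false**. The authors' revised paper (Penn and Patty, 2026) gives a corrected and extended statement. With $N$ behaviors and no quota, some optimal rule has at most $N-1$ cuts (their Theorem 2). With two behaviors and a quota, two cuts suffice and may be needed (their Proposition 2). I prove both upper bounds by a single argument, and I also recover the original conclusion about *every* optimal rule when the quota does not bind.

**Contribution.**

1. *A short proof.* Theorem 1 gives the bound of $N-1$ cuts without a quota and $N$ cuts with one, including the existence of an optimum. The proof needs no discretization, weak-$*$ compactness, or separation theorem, and it never differentiates the designer's payoff. The quota bound holds for all $N$.
2. *All optimal rules.* Theorem 2 shows that, in the two original models with nonconstant payoffs, an optimal rule can have more than $N-1$ cuts only if it exhausts a quota $q<1$.
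3. *Sharpness.* Proposition 1 shows that a quota can force the extra cut in either model.

**Relation to Earlier Proofs.** Jung et al. (2020) obtain a threshold rule for a designer who maximizes compliance. Penn (2025) treats two behaviors, no quota, and a restricted class of payoffs that includes accuracy. She compares an arbitrary rule with threshold rules that create the same incentives, and I take that idea from her. Her argument is elementary, but it splits into cases by the sign of the incentive, uses four integral inequalities, and is specific to two behaviors.

The formulation with $N$ behaviors, including Assumption 1 below, is from Penn and Patty (2026). As outlined in their Sections 2 and 3, they give the rules the weak-$*$ topology and read an optimal rule off the sign of the designer's marginal value function. My comparison is with that outline; I have not examined their appendix. An argument through marginal values must first produce an optimum, then compute how equilibrium payoffs vary, and then handle the possibility that the marginal value vanishes identically. The proof here avoids these steps by replacing an arbitrary rule directly.

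**Relation to Hypothesis Testing and Moment Problems.** The geometric content of Lemma 1 is classical. Part (a) is the inequality behind the lemma of Neyman and Pearson (1933), whose generalizations are due to Dantzig and Wald (1951) and Chernoff and Scheffé (1952). The representation of moment vectors by unions of few intervals belongs to the Markov moment problem (Karlin and Studden, 1966; Kreĭn and Nudel'man, 1977; Cerf and Mariconda, 1997). Finding a boundary point by differentiating a support function is standard in convex geometry (Schneider, 2014). I claim none of these ideas, only their assembly into a short proof. No result from these works is assumed.

**Structure of the article.** Section 2 sets out the model. Section 3 states the main theorem, and Section 4 describes all optimal rules in the two original models. Section 5 gives the counterexamples and Section 6 closes the article. The proofs are in Appendix A.

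## 2 The Model

An individual chooses a *behavior* $\beta$ from a set $\mathcal B$ of size $N\ge2$. Behavior $\beta$ costs him $\kappa_\beta c$. The numbers $\kappa_\beta$ are distinct and commonly known, while $c$ is private. The CDF $F$ of $c$ is differentiable, with derivative $f>0$ on $\mathbf R$. Behavior $\beta$ generates a *signal* $s\in\mathbf R$ with continuous positive density $g_\beta$. Write $g=(g_\beta)_{\beta\in\mathcal B}$.

**Assumption 1.** For every nonzero $w\in\mathbf R^N$, the function $w\cdot g$ has at most $N-1$ zeros.

A *rule* is a measurable function $\delta:\mathbf R\to[0,1]$, giving the probability of a reward ($d=1$) at each signal. Rules that agree almost everywhere are identified. The reward is worth $r>0$ to the individual. The designer receives an arbitrary payoff $u_D(\beta,d)$.

**Order of Play.**

1. The designer commits to $\delta$.
2. The individual, knowing $c$ and $\delta$, chooses $\beta$.
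3. The signal is drawn from $g_\beta$ and classified by $\delta$.

**The Two Original Models.** Penn and Patty (2025) consider two special cases.

- In the *baseline model*, $\mathcal B=\{0,1\}$ (noncompliance and compliance), $\kappa_0=0$, $\kappa_1=1$, and $g_1/g_0$ is strictly increasing.
- The *cheating model* adds a behavior $\chi$ with $0<\kappa_\chi<1$. The densities have the form $g_\beta(s)=h(s)e^{a_\beta+b_\beta T(s)}$, with $h>0$, $T$ strictly monotone, and the $b_\beta$ distinct.

In both, a complier is worth $A_1$ to the designer if rewarded and $A_0$ if not. Anyone else is worth $B_0$ if rewarded and $B_1$ if not. Both models satisfy Assumption 1, as Appendix A.2 verifies.

### 2.1 Incentives & Payoffs

A rule matters only through its *reward vector*
$$
S(\delta)=\int_{\mathbf R}\delta(s)\,g(s)\,ds\in\mathbf R^N,
$$
which lists the probability of a reward under each behavior. Given any $z\in\mathbf R^N$, let $\pi_\beta(z)$ be the probability that $\beta$ maximizes $rz_\beta-\kappa_\beta c$. The designer's expected payoff and the share rewarded are
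$$
U(z)=\sum_\beta\pi_\beta(z)\big[z_\beta\,u_D(\beta,1)+(1-z_\beta)\,u_D(\beta,0)\big],
\qquad
v(z)=\sum_\beta\pi_\beta(z)\,z_\beta .
$$
Ties occur at only finitely many $c$, and at any other $c$ the best behavior is unchanged by a small change in $z$. By bounded convergence each $\pi_\beta$ is continuous, and hence so are $U$ and $v$.

Adding the same number to every coordinate of $z$ changes nobody's choice. With $\mathbf 1=(1,\dots,1)$, this gives
$$
U(z+t\mathbf 1)=U(z)+t\,m(z),
\qquad
m(z)=\sum_\beta\pi_\beta(z)\big[u_D(\beta,1)-u_D(\beta,0)\big].
\tag{1}
$$

### 2.2 Rules with Few Cuts

**Definition 1.** A rule has *at most $K$ cuts* if there are points $-\infty\le\tau_1\le\dots\le\tau_K\le\infty$ such that the rule alternates between $0$ and $1$ on the $K+1$ successive, possibly empty, intervals that they determine.

The rules with at most one cut are the positive thresholds, which reward $s\ge\tau$, and the negative thresholds, which reward $s\le\tau$. A second cut adds the *two-cut rules*, which reward a bounded interval or its complement. By Assumption 1 and continuity, the indicator of $\{w\cdot g>0\}$ has at most $N-1$ cuts whenever $w\ne0$.

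## 3 Quotas and the Number of Cuts

Fix a quota $q\in(0,1]$. A rule is *feasible* if $v(S(\delta))\le q$, and *optimal* if it maximizes $U(S(\delta))$ among feasible rules. When $q=1$, every rule is feasible.

The proof starts from any rule and moves its reward vector along $\mathbf 1$, in the direction that (1) says the designer weakly prefers. Behavior stays fixed along the way. When the vector reaches the edge of what rules can attain, it belongs to a rule with at most $N-1$ cuts. A quota may forbid this move. In that case we hold the vector fixed and bring the edge to it, by withholding rewards above a signal $x$ and lowering $x$. This costs one more cut, at $x$.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(i) If $q=1$, some optimal rule has at most $N-1$ cuts.*

*(ii) For every $q\in(0,1]$, some optimal rule has at most $N$ cuts.*

*Proof.* See Appendix A.1, which also proves the results of Section 4.

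*Why Theorem 1 matters.* Without a quota, a threshold rule is optimal in the baseline model, and a threshold or two-cut rule is optimal in the cheating model. The proof also shows why the behavioral response adds so little complexity. All it uses about behavior is equation (1) and the continuity of $U$ and $v$.

## 4 When Every Optimal Rule Is Simple

Theorem 1 produces one simple optimum, whereas Penn and Patty (2025) assert that all optima are simple. That requires excluding a designer who is indifferent among all outcomes. Apart from this, the only obstacle is a binding quota.

**Theorem 2.** *In the baseline or cheating model, suppose $A_1,A_0,B_0,B_1$ are not all equal. Let $\delta$ be optimal, and suppose that $q=1$ or $v(S(\delta))<q$. Then $\delta$ is a threshold rule in the baseline model, and a threshold or two-cut rule in the cheating model.*

*Intuition for Theorem 2.* The reward vector of any other rule can be moved a little in every direction, so it would be a local maximum of $U$. But $U$ is affine along $\mathbf 1$, with a slope that depends on the compliance rate, and this prevents it from having a local maximum.

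The next result shows that the exception for binding quotas cannot be removed.

**Proposition 1.** *In each of the baseline and cheating models, there are an environment and a quota for which no rule with at most $N-1$ cuts is optimal.*

*Why Theorem 2 and Proposition 1 matter.* They locate the error in the 2025 statements. The original proofs infer the shape of the rule from the sign of a linear combination of the densities, but they do not treat the case in which all the coefficients are zero. Under a binding quota that case can occur at an optimum.

## 5 Two Examples with Binding Quotas

Both examples use the payoffs $(A_1,A_0,B_0,B_1)=(1,-1,0,0)$, so that
$$
U(z)=\pi_1(z)\,(2z_1-1).
$$
Signals are $\mathrm{Normal}(\kappa_\beta,1)$. Write $R(\theta)=\theta\,(1-F(\theta))$.

**Example 1.** *No Threshold Rule Is Optimal.*

In the baseline model, let
$$
r=10,\qquad q=\tfrac25,\qquad F(c)=\frac1{1+e^{2-c}} .
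$$
The individual complies when $c<\theta=r(z_1-z_0)$, so $v(z)=z_1-R(\theta)/r$. Since $1+e^{\theta-2}\ge\theta$, we have $R(\theta)\le1$, with equality only at $\theta=2$. Every feasible rule therefore has $z_1\le\frac25+\frac1{10}=\frac12$. Hence $U\le0$, with equality exactly when $(z_0,z_1)=(\frac3{10},\frac12)$, a vector that meets the quota.

The only threshold rules with $z_1=\frac12$ are the two that cut at $s=1$. They have $z_0\approx0.16$ and $z_0\approx0.84$. A weighted average of these two rules attains $(\frac3{10},\frac12)$, so it is optimal and no threshold rule is.

**Example 2.** *No Threshold or Two-Cut Rule Is Optimal.*

In the cheating model, let $\kappa_\chi=\frac12$. Take any smooth $F$ with positive density such that
$$
F(c)=|c|^{-1/2}\ \text{ for }c\le-4,\qquad F(c)=1-e^{-c}\ \text{ for }c\ge4 .
$$
Then $R$ has a maximum $R^*>0$, attained on a compact set. Let $q=\frac12-\frac{3R^*}{2r}$, with $r$ large. Appendix A.1 shows that every optimal reward vector is then close to $(\frac12,\frac12,\frac12)$, and that no rule with at most two cuts comes close to this vector.

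## 6 Conclusion

Optimal classifiers have few cuts because the designer can shift all reward probabilities together without affecting behavior. Her payoff is affine in the size of the shift, so she loses nothing by taking it as far as the signals allow. A quota can stop the shift early, and one additional cut then suffices, whatever the number of behaviors.

## A Technical Appendix

### A.1 Proofs

Write $y^+=\max\{y,0\}$. For $w,z\in\mathbf R^N$ and $x\in[-\infty,\infty]$, define
$$
L(w;z,x)=\int_{-\infty}^{x}\big(w\cdot g(s)\big)^+\,ds-w\cdot z,
\qquad
M(z,x)=\min_{|w|=1}L(w;z,x).
$$
By dominated convergence, $L$ is jointly continuous. Since the unit sphere is compact, the minimum is attained and $M$ is continuous.

**Lemma 1.**

*(a) Every rule $\delta$ has $M(S(\delta),\infty)\ge0$, with equality only if $\delta$ has at most $N-1$ cuts.*

*(b) If $M(z,x)=0$, then $z$ is the reward vector of a rule with at most $N$ cuts, and with at most $N-1$ cuts if $x=\infty$.*

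*Proof.* (a) We have
$$
L(w;S(\delta),\infty)=\int_{\mathbf R}\big[(w\cdot g)^+-\delta\,(w\cdot g)\big]\,ds,
$$
and the integrand is nonnegative. If the integral vanishes for a unit vector $w$, then almost everywhere $\delta=1$ where $w\cdot g>0$ and $\delta=0$ where $w\cdot g<0$. By Assumption 1, $\delta$ has at most $N-1$ cuts.

(b) Let $w$ be a unit vector with $L(w;z,x)=0$. The function $L(\,\cdot\,;z,x)$ is positively homogeneous and nonnegative on the unit sphere, so $w$ minimizes it over all of $\mathbf R^N$. We may differentiate under the integral at $w$, because $w\cdot g\ne0$ almost everywhere and the difference quotients in coordinate $\beta$ are bounded by $g_\beta$. Hence, for every $\beta$,
$$
0=\frac{\partial L}{\partial w_\beta}=\int_{E}g_\beta(s)\,ds-z_\beta,
\qquad E=\{s<x:\ w\cdot g(s)>0\}.
$$
So $z$ is the reward vector of the indicator of $E$. This rule can have cuts only at the zeros of $w\cdot g$ and, if $x$ is finite, at $x$. ∎

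**Theorem 1.** *Under Assumption 1, (i) if $q=1$, some optimal rule has at most $N-1$ cuts, and (ii) for every $q$, some optimal rule has at most $N$ cuts.*

*Proof.*

*Step 1: Every rule is matched or beaten by one with at most $N-1$ cuts.* Let $z=S(\delta)$, and choose $\sigma=\pm1$ with $\sigma m(z)\ge0$. The function $t\mapsto M(z+t\sigma\mathbf 1,\infty)$ is nonnegative at $t=0$ by Lemma 1(a). It is negative for large $t$, as the choice $w=\sigma\mathbf 1/\sqrt N$ shows. It therefore vanishes at some $t\ge0$. By Lemma 1(b), $z+t\sigma\mathbf 1$ is the reward vector of a rule with at most $N-1$ cuts. By (1), that rule pays $U(z)+t\sigma m(z)\ge U(z)$.

*Step 2: Every rule is reproduced by one with at most $N$ cuts.* Let $z$ be any vector with $M(z,\infty)\ge0$. Since $M(z,-\infty)=-|z|\le0$, we have $M(z,x)=0$ for some $x$. By Lemma 1(b), $z$ is the reward vector of a rule with at most $N$ cuts. By Lemma 1(a) this applies to $z=S(\delta)$, and the new rule then has the same payoff and rewards the same share as $\delta$.

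*Step 3: An optimum exists.* A rule with at most $K$ cuts is specified by its first value and its ordered cutpoints in $[-\infty,\infty]$. These parameters form a compact set, and the reward vector is continuous in them. The set $Z_K$ of reward vectors of such rules is therefore compact. So $U$ attains a maximum on $Z_{N-1}$, which with Step 1 proves (i). It also attains a maximum on $Z_N\cap\{v\le q\}$, a compact set containing $0$, which with Step 2 proves (ii). ∎

**Theorem 2.** *In the baseline or cheating model with payoffs not all equal, an optimal rule $\delta$ has at most $N-1$ cuts if $q=1$ or $v(S(\delta))<q$.*

*Proof.* Suppose not, and let $z=S(\delta)$. By Lemma 1(a), $M(z,\infty)>0$. By continuity and Step 2 above, every vector near $z$ is the reward vector of a feasible rule. Thus $z$ maximizes $U$ on an open neighborhood in $\mathbf R^N$.

At $z$, each behavior is chosen on a possibly empty interval of costs. Compliance, which has the largest $\kappa_\beta$, is chosen on a half-line $c<\theta$. Let $\kappa=(\kappa_\beta)_{\beta\in\mathcal B}$. Replacing $z$ by $z+\varepsilon\kappa$ translates all these intervals by $r\varepsilon$, since
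$$
r(z_\beta+\varepsilon\kappa_\beta)-\kappa_\beta c=rz_\beta-\kappa_\beta(c-r\varepsilon).
$$
Hence $P(\varepsilon)=U(z+\varepsilon\kappa)$ is differentiable. By (1),
$$
U(z+\varepsilon\kappa+t\mathbf 1)=P(\varepsilon)+t\,Q(\varepsilon),
$$
where
$$
Q(\varepsilon)=F(\theta+r\varepsilon)(A_1-A_0)+\big(1-F(\theta+r\varepsilon)\big)(B_0-B_1).
$$
Maximality in $t$ gives $Q(0)=0$. So $z+t\mathbf 1$ is also a local maximum for every small $t$, and $P'(0)+tQ'(0)=0$ for all such $t$. Therefore $P'(0)=Q'(0)=0$.

Since $f>0$, the equation $Q'(0)=0$ gives $A_1-A_0=B_0-B_1$, and $Q(0)=0$ makes both differences zero. Then $P(\varepsilon)=B_1+(A_0-B_1)F(\theta+r\varepsilon)$, and $P'(0)=0$ gives $A_0=B_1$. All four payoffs are equal, a contradiction. ∎

**Proposition 1.** *In each of the two models, there are an environment and a quota for which no rule with at most $N-1$ cuts is optimal.*

*Proof.* Example 1 settles the baseline model. We verify Example 2.

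*Step 1: An upper bound.* At any $z$, the individual complies below a cost $\theta_1$, cheats between $\theta_1$ and a cost $\theta_0\ge\theta_1$, and does neither above $\theta_0$. If $z_1-z_\chi<z_\chi-z_0$, then
$$
\theta_1=2r(z_1-z_\chi),\qquad\theta_0=2r(z_\chi-z_0).
\tag{2}
$$
Otherwise $\theta_1=\theta_0=r(z_1-z_0)$. In both cases,
$$
v(z)=z_1-\frac{R(\theta_1)+R(\theta_0)}{2r}.
\tag{3}
$$
Put $J(\theta)=F(\theta)\,(2R^*-R(\theta))$. If $v(z)\le q$, then (3) gives
$$
rU(z)\le-F(\theta_1)\big(3R^*-R(\theta_1)-R(\theta_0)\big)\le-J(\theta_1)\le-\inf J .
\tag{4}
$$
Equality holds throughout exactly when $v(z)=q$, $\theta_0$ maximizes $R$, and $\theta_1$ minimizes $J$.

*Step 2: The vectors that attain the bound.* Let $\theta^*$ be the least maximizer of $R$. We have $J(\theta)>J(\theta^*)$ for $\theta>\theta^*$, and $J'(\theta^*)=f(\theta^*)R^*>0$. Also $J(\theta)\sim|\theta|^{1/2}$ as $\theta\to-\infty$. So the minimizers of $J$ form a nonempty compact subset of $(-\infty,\theta^*)$.

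The pairs $(\theta_1,\theta_0)$ required for equality in (4) thus form a nonempty compact set that does not depend on $r$, and all have $\theta_1<\theta_0$. Through (2), (3), and $v(z)=q$, each pair determines exactly one vector $z$. These vectors converge uniformly to $\frac12\mathbf 1$ as $r\to\infty$.

Lemma 1(a), applied to the constant rule $\frac12$, gives $M(\frac12\mathbf 1,\infty)>0$. For large $r$ these vectors are therefore attained by rules, by Step 2 of the proof of Theorem 1. They are then exactly the optimal reward vectors.

*Step 3: Two cuts do not reach them.* A rule with at most two cuts rewards an interval or its complement. As a function of $\mu$, the $\mathrm{Normal}(\mu,1)$ probability of an interval is identically $0$ or $1$, or strictly monotone, or strictly decreasing in the distance from $\mu$ to the midpoint. It cannot equal $\frac12$ at three different means. So the compact set $Z_2$ omits $\frac12\mathbf 1$, and for large $r$ it contains no optimal reward vector. ∎

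### A.2 Discussion of the Assumptions

*Assumption 1 in the original models.* In the baseline model, $w\cdot g=g_0\,(w_0+w_1g_1/g_0)$ has at most one zero because $g_1/g_0$ is strictly increasing.

In the cheating model, divide $w\cdot g$ by $he^{b_0T}$ and set $y=T(s)$. The result has the form
$$
C_0+C_\chi e^{(b_\chi-b_0)y}+C_1e^{(b_1-b_0)y},
$$
with coefficients not all zero. Either this is a nonzero constant, or its derivative in $y$ has at most one zero. By Rolle's theorem it has at most two zeros. Since $T$ is injective, the same is true of $w\cdot g$.

*Distinct costs.* Penn and Patty (2025) write $\kappa_\chi\in[0,1]$, but their best-response formula divides by $\kappa_\chi$ and $1-\kappa_\chi$, and their 2026 paper assumes distinct costs. I have followed the latter. If costs coincide and ties are broken by a fixed ordering of behaviors, equation (1) still holds, and so do Steps 1 and 2 of the proof of Theorem 1.

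*Continuous densities.* Continuity of $g$ is used only to ensure that $w\cdot g$ keeps one sign on each interval free of zeros. By Darboux's theorem this remains true when the $g_\beta$ are merely derivatives of their CDFs, as in Penn and Patty (2026).
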